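\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\WIN}{\mathrm{WIN}}
\allowdisplaybreaks

\title{\bf Condorcet Winning Ensembles from\\ Linearly Many Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An organization that deploys a few of its $m$ available AI systems pays for every comparison used to choose them. We study this cost in the model of Neoh et al.\ (2026). Each sampled task induces a strict ranking of the experts, and an adaptive learner asks pairwise questions. A committee is $\theta$-winning if its best member beats each outside expert on at least a $\theta$ fraction of tasks. We show that a Condorcet winning committee ($\theta>1/2$) of at most six experts can be found with $O(m)$ comparisons in expectation, for any fixed failure probability. Up to a constant, this is the cost of finding the best expert on a single task. More generally, with probability $1-\delta$ we find a $(1-\eps)$-winning committee of size $O(1/\eps)$ using $O(\frac m\eps\log\frac1{\eps\delta})$ expected comparisons, provided that $m\ge\eps^{-1}\log^7(2/\eps)$. For $\eps\le1/2$ and $\delta\le1/20$, we prove a matching lower bound, even for committees of up to $m/2$ experts. In this range, the bounds also determine the query complexity of selecting an $\eps$-optimal committee of size $k$ whenever $A/\eps\le k\le m/2$, for an absolute constant $A$. Our algorithms sample from a lottery that is good against every rival without ever estimating that lottery, which avoids the usual union bound over rivals.
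\end{abstract}

\section{Introduction}

Organizations that use language models choose from a large pool of systems, since every combination of base model, prompt and tools is a separate candidate. Different systems do well on different tasks, so it is useful to deploy several and keep the best output. Deciding which ones to deploy requires evaluation. For open-ended tasks, this usually means asking a judge to compare two outputs, and these judgments can dominate the cost of selection.

\citet{neoh2026} formalize this problem as multiwinner voting with sampled tasks in place of voters. They measure a committee $S$ by $\theta(S)$, its smallest win rate against an outside expert, and charge one query per comparison. With $m$ experts, their exhaustive procedure uses $O(m\log^2m)$ comparisons for fixed committee size and accuracy. Their adaptive procedure guarantees nearly a $1-1/e$ fraction of the best size-$k$ value $\theta_k^*$, but it returns either a lottery or a committee whose size bound grows with $\log m$. Their pairwise lower bounds concern singletons and are linear in $m$.

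Social choice theory shows that very small committees can be good. Five experts suffice for $\theta>1/2$, and $O(1/\eps)$ suffice for $\theta\ge1-\eps$, however large $m$ is \citep{jiang2020,charikar2025,song2026}. We ask what it costs to find such committees. An extra factor of $\log m$ looks natural, because the output must withstand about $m$ rivals simultaneously and each comparison is a random observation. We show that this factor is unnecessary.

\medskip\noindent
\textbf{Our approach and contributions.}
We use the pairwise model of \citet{neoh2026}, with no assumption on the distribution of rankings, and address three research questions.
\begin{itemize}
\item[\textbf{RQ1.}] Can a constant number of comparisons per expert identify a constant-size committee that beats every rival on a majority of tasks?
\item[\textbf{RQ2.}] What is the optimal number of comparisons as the required win rate approaches one?
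\item[\textbf{RQ3.}] How much more does a good deterministic committee cost than a committee that is good only on average over its selection?
\end{itemize}

In Section~\ref{sec:lotteries}, we give a self-play procedure that repeatedly compares a few sampled experts and reinforces a winner. After $O(m)$ rounds, it holds a random lottery that is good against each fixed rival in expectation. One run can overlook some rivals. However, the \emph{mean} of this random lottery is a fixed lottery that is good against all rivals, and each independent run gives an exact sample from it.

In Section~\ref{sec:committees}, we turn such samples into committees. We answer RQ1 with at most six experts and $O(m\log(1/\delta))$ expected comparisons, where $\delta$ is the failure probability (Theorem~\ref{thm:six}). For RQ2, we show that
\[
\Theta\Bigl(\frac m\eps\log\frac1{\eps\delta}\Bigr)
\]
expected comparisons are necessary and sufficient for $\theta\ge1-\eps$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). This holds for every size budget between $A/\eps$ and $m/2$, where $A$ is an absolute constant, provided that $\eps\le1/2$, $\delta\le1/20$ and $m\ge\eps^{-1}\log^7(2/\eps)$. In the same range, it is the complexity of achieving $\theta_k^*-\eps$. Thus the $\Omega(m/\eps^2)$ bound for singletons does not persist for large committees. A guarantee that holds only on average costs $O(m/\eps)$, so the deterministic requirement in RQ3 costs a further factor of at least order $\log(1/\eps)$.

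\section{Related Work}

\textbf{Condorcet winning sets and stable committees.}
Condorcet winning sets are due to \citet{elkind2015}, and the related notion of local stability to \citet{aziz2017}. \citet{cheng2020} construct stable lotteries. \citet{jiang2020} round them iteratively to prove $\theta_k^*\ge1-O(1/k)$. \citet{charikar2025} show that six candidates suffice for a majority. \citet{song2026} improve this to five and prove $\theta_k^*\ge1-4.911/k$; see also \citet{charikar2026expo}. These works assume access to the full profile. Our rounding arguments adapt those of \citet{charikar2025} and \citet{jiang2020}, and Corollary~\ref{cor:lotteries}(ii) uses the sampling argument of \citet{charikar2026dom}. Our contribution is the query complexity; we prove no new existence bound.

\medskip\noindent
\textbf{Committee selection from pairwise feedback.}
For $k=\Theta(1/\eps)$ and constant confidence, the exhaustive elicitation theorem of \citet{neoh2026} finds a $(1-\eps)$-winning committee with $O(\eps^{-3}m\log^2m)$ comparisons. \citet{haghtalab2026} obtain $\theta\ge1-O(1/k)$ from polynomially many users who answer $\widetilde O(k)$ comparisons each. Their constant is close to $16$ and is much better than ours, while we minimize the total number of comparisons. As in both papers, our later stages concentrate on tasks that the current committee handles poorly. As in the second, we recognize these tasks by comparison with a random reference committee. Other query models are studied by \citet{halpern2024} for single-winner rules and by \citet{chooi2026} for the proportional veto core. To our knowledge, no earlier algorithm finds a constant-size Condorcet winning set with $O(m)$ comparisons.

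\medskip\noindent
\textbf{Bandits and self-play.}
Median elimination removes the factor $\log m$ from best-arm identification \citep{evendar2006,mannor2004}. It relies on each arm having a fixed value, whereas an expert's value here depends on its opponents. Our reinforcement rule is mirror descent with the square-root potential of \citet{audibert2010} and \citet{zimmert2021}, and its analysis follows the usual potential argument. Self-play has been used to learn maximal lotteries \citep{dudik2015} and lotteries with win rate $k/(k+1)$ \citep{cai2026}. The additional observation we need is that an expected regret bound against each rival separately is enough to produce one committee that is good against all of them.

\section{Preliminaries}

Let $C=\{1,\dots,m\}$ be the set of experts. A \emph{lottery} is a distribution $p$ on $C$, and $p(P)$ denotes the mass of $P\subseteq C$. Logarithms are natural unless a base is shown.

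\medskip\noindent
\textbf{Pairwise feedback.}
Tasks are sampled independently, and each induces a strict ranking $\pi$ of $C$. Let $P_\pi(x)$ be the prefix of $\pi$ that ends at $x$, including $x$. The rival $x$ beats a committee $S$ on $\pi$ when $S\cap P_\pi(x)=\varnothing$. Define
\[
\ell_x(S):=\Pr_\pi[S\cap P_\pi(x)=\varnothing],\qquad
\ell(S):=\max_{x\in C}\ell_x(S),\qquad \theta(S):=1-\ell(S).
\]
We call $\ell(S)$ the \emph{loss} of $S$. A committee is \emph{$\vartheta$-winning} if $\theta(S)\ge\vartheta$, and \emph{Condorcet winning} if $\theta(S)>1/2$. Let $\theta_k^*:=\max_{|S|=k}\theta(S)$. Adding members never increases the loss, so smaller committees can be padded to size $k$. For two experts, $\WIN(y,x)$ is the probability that $y$ is ranked above $x$, with $\WIN(x,x)=1/2$.

\medskip\noindent
\textbf{Query access.}
A query names a sampled task and two experts, and reveals which is ranked higher on that task. The algorithm may store tasks and choose queries adaptively. We count queries and treat real arithmetic as exact. Bounds on expected cost hold for every ranking distribution.

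\medskip\noindent
\textbf{Quantiles.}
Given a lottery $p$, an expert $x$ and a \emph{tag} $\xi\in[0,1]$, let
\[
u_\pi(x,\xi;p):=p\bigl(P_\pi(x)\setminus\{x\}\bigr)+\xi\,p(x).
\]
This quantile is at most $p(P_\pi(x))$, and smaller values are better. Tags are always drawn independently and uniformly. For every fixed $\pi$, the quantile of a tagged draw from $p$ is uniform on $[0,1]$. Tagged draws can be ordered by quantile using queries for distinct experts and tags for copies of the same expert.

\section{Lotteries from Pairwise Feedback}\label{sec:lotteries}

This section gives the sampling primitive behind our committee algorithms. Proofs are in Appendix~\ref{app:lotteries}.

\subsection{A reinforcement rule}

Fix $\gamma\in(0,1/2]$, and set $Z:=\sqrt{m/\gamma}$ and $\eta:=\gamma/Z$. We maintain $z\in(0,Z]^C$ such that $p(x):=z_x^{-2}$ is a lottery. Initially $z_x=\sqrt m$ for all $x$. To \emph{reinforce} an expert $w$, set
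\[
\widetilde z_x:=z_x-\eta z_x^2\,\ind\{x=w\},\qquad z'_x:=\min\{Z,\widetilde z_x+\lambda\},
\]
where $\lambda>0$ is chosen so that $\sum_x(z'_x)^{-2}=1$. All $\widetilde z_x$ are positive because $\eta z_x\le\gamma$. The required $\lambda$ exists because the sum exceeds $1$ at $\lambda=0$ and equals $\gamma$ for large $\lambda$.

\begin{lemma}\label{lem:reinforce}
Let $p_1$ be uniform, and obtain $p_{t+1}$ from $p_t$ by reinforcing $w_t$. For every sequence $w_1,\dots,w_T$:
\begin{enumerate}[(i)]
\item every $x\in C$ satisfies $\displaystyle\sum_{t=1}^T\frac{\ind\{w_t=x\}}{p_t(x)}\le\frac{T+2m\gamma^{-3/2}}{(1-\gamma)^2}$;
\item every $P\subseteq C$ and $t\le T$ satisfy $\sqrt{p_{t+1}(P)}\le\sqrt{p_t(P)}+1/\sqrt{2m}$.
\end{enumerate}
\end{lemma}

\subsection{Self-play on sampled tasks}

Fix $n\ge1$ and a probability vector $\beta=(\beta_0,\dots,\beta_n)$. A \emph{heat} on a task draws $n+1$ independent tagged entrants from the current lottery $p$, and an index $j\sim\beta$. Its winner is the entrant preceded by exactly $j$ others. A heat costs $O(n\log(n+1))$ comparisons by sorting. If $\beta_0=1$, the best entrant wins and $n$ comparisons suffice. Define
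\[
f_\beta(u):=(n+1)\sum_{j=0}^n\beta_j\binom nj u^j(1-u)^{n-j}.
\]
Given one entrant with quantile $u$, each other entrant precedes it independently with probability $u$. Summing over the $n+1$ entrants gives
\begin{equation}\label{eq:heat}
\Pr[x\text{ wins the heat}\mid\pi,p]=p(x)\,\E_\xi f_\beta\bigl(u_\pi(x,\xi;p)\bigr).
\end{equation}

The procedure \textsc{Self-Play}$(\beta,\gamma)$ starts from the uniform lottery and plays $T:=\lceil2m\gamma^{-5/2}\rceil$ heats. It uses a fresh task for each heat and reinforces each winner. It returns $p_t$ for a uniformly random $t\in\{1,\dots,T\}$.

\begin{theorem}\label{thm:selfplay}
Let $p$ be the output of \textsc{Self-Play}$(\beta,\gamma)$, and let $\pi$ be a fresh ranking. For every $x\in C$,
\[
\E_{p,\pi,\xi}\,f_\beta\bigl(u_\pi(x,\xi;p)\bigr)\le1+10\gamma.
\]
\end{theorem}

\noindent\textbf{The mean lottery.}
Theorem~\ref{thm:selfplay} fixes the rival before the run. It does not control the strongest rival of the returned lottery. We therefore work with $p^*:=\E[p]$. This lottery is not random, and it inherits any convex constraint that $p$ satisfies in expectation, for all rivals at once. We never compute it. To draw an expert from $p^*$, we run \textsc{Self-Play} afresh and draw one expert from its output.

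\begin{corollary}\label{cor:lotteries}
Let $k\ge1$ and $\gamma,\eps\in(0,1/2]$.
\begin{enumerate}[(i)]
\item With $O(\gamma^{-5/2}mk)$ comparisons, one can draw a random committee $S$ of size at most $k$ such that $\max_x\E[\ell_x(S)]\le(1+10\gamma)/(k+1)$.
\item With $O(\eps^{-9/2}m)$ comparisons, at most one per task, one can output a lottery $\widehat p$ on $O(\eps^{-2})$ experts such that, with probability at least $9/10$, $\min_x\E_{y\sim\widehat p}\WIN(y,x)\ge1/2-\eps$.
\end{enumerate}
\end{corollary}

In part~(i), the expectation includes the randomness of the learning phase. Part~(ii) gives an explicit approximate maximal lottery, whose guarantee holds against all rivals simultaneously.

\section{Deterministic Committees}\label{sec:committees}

We now require the returned committee itself to have small loss, with probability at least $1-\delta$. The structural fact we use is that the sets $P_\pi(x)$ are nested on each task. A committee that meets one prefix meets all longer ones. The sampling error on a task can therefore be bounded by a quantity that does not depend on the rival. Proofs are in Appendix~\ref{app:committees}.

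\subsection{Auditing a proposed committee}

It suffices to generate a good committee with constant probability, because a proposal can be checked cheaply. The audit runs a one-sided sequential likelihood ratio test \citep{wald1945} for each rival, under a shared budget.

\begin{lemma}\label{lem:audit}
Fix $0<a<b<1$ and $\delta\in(0,1/2]$, and let $\kappa:=(\sqrt b-\sqrt a)^2/2$. There is a test for a nonempty committee $S$ that uses $O(\kappa^{-1}m\log(|S|/\delta))$ comparisons. It accepts with probability at least $1/2$ if $\ell(S)\le a$, and with probability at most $\delta$ if $\ell(S)\ge b$.
\end{lemma}

\subsection{Six experts from linearly many comparisons}

Our first algorithm takes one expert from each of $k$ independent runs of \textsc{Self-Play}. It audits the resulting committee and starts again if the audit fails.

\begin{theorem}\label{thm:six}
Fix an integer $k\ge1$ and $\alpha\in(0,1)$ with
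\begin{equation}\label{eq:condition}
\frac\alpha2+\frac{k}{k+1}\,\alpha^{1/k}>1.
\end{equation}
For every $\delta\in(0,1/2]$, there is an algorithm that returns a committee $S$ with $|S|\le k$ such that $\theta(S)>1-\alpha$ with probability at least $1-\delta$. It uses $O_{k,\alpha}(m\log(1/\delta))$ comparisons in expectation. In particular, a Condorcet winning committee of at most six experts can be found with $O(m\log(1/\delta))$ expected comparisons.
\end{theorem}

Since $\alpha^{1/k}>1+(\log\alpha)/k$, condition~\eqref{eq:condition} follows from the existence condition $\alpha/(1-\log\alpha)\ge2/(k+1)$ of \citet{charikar2025}.

\subsection{Failure-conditioned rounding}

For win rates close to one, this algorithm has two inefficiencies. It spends a full run on each seat, and \eqref{eq:condition} requires order $\eps^{-1}\log(1/\eps)$ seats for loss $\eps$. Algorithm~\ref{alg:round} removes both. It averages only logarithmically many runs and draws many seats from the average. It then repeats this step, with fewer seats, on tasks where a random reference committee beats the chosen members. These tasks are expensive to find, so it plays many heats on each one. Lemma~\ref{lem:reinforce}(ii) limits how far the lottery can adapt to a reused task.

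\begin{algorithm}[t]
\caption{\textsc{Round}$(K)$}\label{alg:round}
\textbf{Input:} a power of two $K\ge4$, with $m\ge4\cdot128^JK$ for $J:=\lceil\log_2\log K\rceil$.\\
\textbf{Parameters:} $r:=\lceil8\log K\rceil$, $n_j:=K/2^j$, $b_j:=16^j$, $M_j:=\lceil m/2^j\rceil$.
\begin{algorithmic}[1]
\For{$j=0,\dots,J$}
  \For{each of $r$ independent runs}
    \State Start the reinforcement rule from the uniform lottery, with $\gamma=1/2$.
    \For{each of $M_j$ fresh tasks}
      \If{the task passes tests $0,\dots,j-1$}
        \State Play $b_j$ successive heats on it, with $n=n_j$ and $\beta_0=1$, reinforcing after each.
      \EndIf
    \EndFor
    \State Record the lottery held just before a uniformly random one of the $M_j$ tasks.
  \EndFor
  \State Let $\bar p_j$ be the average of the $r$ recorded lotteries.
  \State Form $S_j$ from independent draws from $\bar p_j$: $224n_j$ draws if $j<J$, and $32K$ if $j=J$.
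  \State Define \emph{test $j$}: take $32n_j$ fresh draws from $\bar p_j$, and pass if one of them beats $S_j$ on the task.
\EndFor
\State \Return $S_0\cup\dots\cup S_J$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
Algorithm~\ref{alg:round} returns a committee $S$ with $|S|\le480K$ and $\E[\ell(S)]\le227/K$. It uses $O(mK\log K)$ comparisons in expectation.
\end{lemma}

Unlike in Corollary~\ref{cor:lotteries}(i), the maximum over rivals is now inside the expectation. Adding the audit gives our general upper bound.

\begin{theorem}\label{thm:upper}
There is an absolute constant $A$ with the following property. For all $\eps,\delta\in(0,1/2]$, an algorithm returns a committee $S$ with $|S|\le A/\eps$ such that $\theta(S)\ge1-\eps$ with probability at least $1-\delta$. Its expected number of comparisons is
\[
O\Bigl(\frac m\eps\log\frac1{\eps\delta}+\frac1{\eps^2}\log^8\frac2\eps\Bigr).
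\]
The second term can be omitted when $m\ge\eps^{-1}\log^7(2/\eps)$.
\end{theorem}

The proof gives $A=10^6$. We have not tried to optimize this constant.

\subsection{A matching lower bound}

The leading term is necessary even if the algorithm may select half of the experts and a small committee with zero loss exists.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/2$, $0<\delta\le1/20$ and $m\ge2/\eps$. Consider an adaptive algorithm that returns at most $m/2$ experts. Suppose that its output is $(1-\eps)$-winning with probability at least $1-\delta$ on every distribution under which at most $1/\eps$ experts are ever ranked first. Then its expected number of comparisons on some such distribution is $\Omega(\frac m\eps\log\frac1{\eps\delta})$.
\end{theorem}

The hard instances hide specialists, each of which is ranked first on slightly more than an $\eps$ fraction of tasks. For small $\eps$ there are order $1/\eps$ of them. A guarantee on average allows each to be missed with constant probability. A $(1-\eps)$-winning committee must contain all of them, which accounts for the factor $\log(1/\eps)$.

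\subsection{Returning to \texorpdfstring{$\theta_k^*$}{the optimal committee}}

The preceding results translate directly to the benchmark of \citet{neoh2026}.

\begin{corollary}\label{cor:benchmark}
Let $0<\eps\le1/2$ and $0<\delta\le1/20$.
\begin{enumerate}[(i)]
\item Suppose that $A/\eps\le k\le m/2$ and $m\ge\eps^{-1}\log^7(2/\eps)$. The optimal worst-case expected query complexity of finding a size-$k$ committee with $\theta(S)\ge\theta_k^*-\eps$, with probability at least $1-\delta$, is $\Theta(\frac m\eps\log\frac1{\eps\delta})$.
\item For $10\le k<m$, a size-$k$ committee with $\theta(S)\ge(1-1/e)\theta_k^*$ can be found with probability at least $1-\delta$ using $O(m\log(1/\delta))$ expected comparisons. The constant does not depend on $k$.
\end{enumerate}
\end{corollary}

For $k\ge10$, part~(ii) attains the ratio of their minimax procedure with a single committee of size exactly $k$.

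\section{Conclusion}

A constant number of comparisons per expert is enough to find six experts who together beat every rival on a majority of tasks. For win rate $1-\eps$, the optimal cost is $\Theta(\frac m\eps\log\frac1{\eps\delta})$ in the range of Corollary~\ref{cor:benchmark}(i). Both upper bounds use independent runs of a learner that is reliable against each rival only in expectation. The nested prefixes of a ranking then make the guarantee simultaneous.

Several questions remain. We do not know whether a Condorcet winning committee of five can be found with $O(m)$ comparisons. The existence proof of \citet{song2026} uses a nonconvex constraint, which need not pass to the mean lottery. Our bounds do not determine the cost of $\eps$-optimal selection for $k<A/\eps$, and they leave a polylogarithmic gap when $m$ is close to $1/\eps$. Finally, the constants in Algorithm~\ref{alg:round} would have to be reduced considerably before it could be used in practice.

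\appendix

\section{Supplementary Details for Section~\ref{sec:lotteries}}\label{app:lotteries}

\paragraph{Proof of Lemma~\ref{lem:reinforce}}
Fix $x$. Define the lottery $q(c):=(1-\gamma)\ind\{c=x\}+\gamma/m$ and the convex potential
\[
\Phi(z):=\sum_{c\in C}\Bigl(q(c)z_c+\frac1{z_c}\Bigr).
\]
Consider one reinforcement of $w$. Since $\eta z_w\le\gamma$,
\begin{equation}\label{eq:step}
\frac1{\widetilde z_w}-\frac1{z_w}=\frac\eta{1-\eta z_w}\le\frac\eta{1-\gamma}.
\end{equation}
Hence
\[
\Phi(\widetilde z)-\Phi(z)\le-\eta\frac{q(w)}{p(w)}+\frac\eta{1-\gamma}.
\]
Normalization does not increase the potential. Indeed, $\nabla\Phi(z')=q-p'$, where $p'$ is the new lottery, and the coordinates of this gradient sum to zero. By convexity,
\[
\Phi(\widetilde z)-\Phi(z')\ge\sum_c\bigl(q(c)-p'(c)\bigr)\bigl(\widetilde z_c+\lambda-z'_c\bigr).
\]
The second factor in each term is nonnegative, and it vanishes unless $z'_c=Z$. In that case $p'(c)=\gamma/m\le q(c)$. The sum is therefore nonnegative.

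The potential starts at $2\sqrt m$ and stays positive. Summing over $t$ and using $\eta=\gamma^{3/2}/\sqrt m$ gives
\[
\sum_{t=1}^T\frac{q(w_t)}{p_t(w_t)}\le\frac T{1-\gamma}+2m\gamma^{-3/2}.
\]
Keep only the terms with $w_t=x$ and use $q(x)\ge1-\gamma$. This proves~(i).

For~(ii), note that $z'_c\ge\widetilde z_c$ for every $c$. Thus $\sqrt{p(c)}$ does not increase for $c\ne w$. By \eqref{eq:step}, $\sqrt{p(w)}$ increases by at most $\eta/(1-\gamma)\le1/\sqrt{2m}$. The claim follows from the triangle inequality for the Euclidean norm of $(\sqrt{p(c)})_{c\in P}$. \qed

\paragraph{Proof of Theorem~\ref{thm:selfplay}}
The task in round $t$ is independent of $p_t$. By \eqref{eq:heat},
\[
\E\Bigl[\frac{\ind\{w_t=x\}}{p_t(x)}\Bigr]=\E_{p_t,\pi,\xi}\,f_\beta\bigl(u_\pi(x,\xi;p_t)\bigr).
\]
Average over $t$ and apply Lemma~\ref{lem:reinforce}(i). Since $2m\gamma^{-3/2}\le\gamma T$, the average is at most $(1+\gamma)/(1-\gamma)^2$. This is at most $1+10\gamma$ for $\gamma\le1/2$. \qed

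\paragraph{Proof of Corollary~\ref{cor:lotteries}}
For~(i), take $n=k$ and $\beta_0=1$, so that $f_\beta(u)=(k+1)(1-u)^k$. Form $S$ from $k$ independent draws from the returned lottery $p$. Since $u_\pi(x,\xi;p)\le p(P_\pi(x))$,
\[
\E[\ell_x(S)]=\E\bigl[(1-p(P_\pi(x)))^k\bigr]\le\frac{1+10\gamma}{k+1}.
\]
The run uses at most $kT$ comparisons.

For~(ii), take $n=1$, $\beta_0=1$ and $\gamma=\eps/10$. Every lottery $p$ satisfies
\begin{equation}\label{eq:win}
\E_{y\sim p}\WIN(y,x)=\E_{\pi,\xi}\,u_\pi(x,\xi;p)
=\tfrac12\E_\pi\bigl[p(P_\pi(x)\setminus\{x\})+p(P_\pi(x))\bigr].
\end{equation}
This is linear in $p$, and $f_\beta(u)=2(1-u)$. By Theorem~\ref{thm:selfplay}, its value at $p^*$ is at least $1/2-\eps/2$ for every $x$.

Let $\widehat p$ be the empirical distribution of $r$ independent draws from $p^*$. Let $D_\pi$ be the maximum of $|\widehat p(P)-p^*(P)|$ over the prefixes $P$ of $\pi$. For each fixed $\pi$, the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990} gives $\Pr[D_\pi>s]\le2e^{-2rs^2}$. Thus some $r=O(\eps^{-2})$ ensures $\E[D_\pi]\le\eps/20$ for all $\pi$. By Markov's inequality, $\E_\pi[D_\pi]\le\eps/2$ with probability at least $9/10$ over the draws. On this event, replacing $p^*$ by $\widehat p$ changes \eqref{eq:win} by at most $\eps/2$ for every $x$. The cost is at most $rT=O(\eps^{-9/2}m)$. \qed

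\section{Supplementary Details for Section~\ref{sec:committees}}\label{app:committees}

\subsection{Auditing and repetition}

\paragraph{Proof of Lemma~\ref{lem:audit}}
Initially every $x\notin S$ is active and has score $L(x)=1$. In each round, draw a fresh task, find the best member of $S$, and compare it with every active rival. Multiply $L(x)$ by $a/b$ if $x$ wins, and by $(1-a)/(1-b)$ otherwise. Deactivate $x$ once $L(x)\ge1/\delta$. Accept if all rivals are deactivated within the budget specified below, and reject otherwise.

Suppose that $\ell_x(S)\ge b$ for some $x$. The multiplier for this rival has mean at most $1$, so its score is a nonnegative supermartingale. By Ville's inequality, it reaches $1/\delta$ with probability at most $\delta$. Acceptance requires this event.

Now suppose that $\ell(S)\le a$. The multiplier $Y$ of any rival satisfies
\[
\E[Y^{-1/2}]\le\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1-\kappa.
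\]
By Markov's inequality, the rival is still active after $t$ rounds with probability at most $\delta^{-1/2}e^{-\kappa t}$. Without a budget, each rival is therefore active for $O(\kappa^{-1}\log(1/\delta))$ rounds in expectation. The process lasts $O(\kappa^{-1}\log(m/\delta))$ rounds in expectation. Its expected cost is
\[
O\Bigl(\frac{m\log(1/\delta)+|S|\log(m/\delta)}\kappa\Bigr)
=O\Bigl(\frac{m\log(|S|/\delta)}\kappa\Bigr),
\]
where we used $|S|\log(m/|S|)\le m$. Set the budget to twice this bound. Markov's inequality then gives acceptance with probability at least $1/2$. \qed

\begin{lemma}\label{lem:repeat}
Let $a,b,\kappa,\delta$ be as in Lemma~\ref{lem:audit}. Suppose that a procedure with expected cost $G$ generates a nonempty committee of size at most $s$, whose loss is at most $a$ with probability at least $c>0$. Then a committee of size at most $s$ and loss below $b$ can be found with probability at least $1-\delta$, at expected cost $O_c(G+\kappa^{-1}m\log(s/\delta))$.
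\end{lemma}

\begin{proof}
In attempt $i=1,2,\dots$, generate a fresh committee and audit it with error parameter $\delta2^{-i}$. Return the first accepted committee. The probability of ever accepting one with loss at least $b$ is at most $\sum_i\delta2^{-i}=\delta$. Attempt $i$ is reached with probability at most $(1-c/2)^{i-1}$. Given that it is reached, its expected cost is $O(G+\kappa^{-1}m(i+\log(s/\delta)))$. Summing over $i$ proves the bound.
\end{proof}

\subsection{Small committees}

\paragraph{Proof of Theorem~\ref{thm:six}}
Set
\[
\varphi(u):=\max\{\alpha-u,0\},\qquad v:=1-\alpha^{1/k},\qquad
\sigma:=\alpha\Bigl(\frac\alpha2+\frac k{k+1}\alpha^{1/k}-1\Bigr)>0.
\]
Expanding the definitions gives
\begin{equation}\label{eq:sigma}
\alpha(\alpha-v)=\frac{\alpha^2}2+\frac{\alpha^{1+1/k}}{k+1}+\sigma.
\end{equation}
In particular, $\alpha>v$.

\textbf{Step 1: the mean lottery.}
Let $c_n:=\frac1{n+1}\sum_{j=0}^n\varphi(j/n)$. Since $c_n\to\int_0^1\varphi=\alpha^2/2$, we can choose $n$ and $\gamma$, depending only on $k$ and $\alpha$, so that $c_n(1+10\gamma)\le\alpha^2/2+\sigma/2$. Put $\beta_j:=\varphi(j/n)/((n+1)c_n)$. Convexity of $\varphi$ gives
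\[
c_nf_\beta(u)=\E\,\varphi\bigl(\mathrm{Bin}(n,u)/n\bigr)\ge\varphi(u).
\]
Let $p$ be the output of \textsc{Self-Play}$(\beta,\gamma)$, and let $p^*=\E[p]$. Apply Jensen's inequality, the monotonicity of $\varphi$, and Theorem~\ref{thm:selfplay}. For every $x$,
\begin{equation}\label{eq:mean}
\E_\pi\,\varphi\bigl(p^*(P_\pi(x))\bigr)\le\E_{p,\pi}\,\varphi\bigl(p(P_\pi(x))\bigr)\le\frac{\alpha^2}2+\frac\sigma2.
\end{equation}

\textbf{Step 2: rounding.}
Form $S$ from $k$ independent draws from $p^*$. This takes $k$ independent runs and $O_{k,\alpha}(m)$ comparisons. Let $V_\pi$ be the $p^*$-mass strictly above the best member of $S$ on $\pi$. If $x$ beats $S$ on $\pi$, then $p^*(P_\pi(x))\le V_\pi$, so $\varphi(p^*(P_\pi(x)))\ge\alpha-V_\pi$. Consequently, for all $x$ and $\pi$,
\[
(\alpha-v)\,\ind\{S\cap P_\pi(x)=\varnothing\}\le\varphi\bigl(p^*(P_\pi(x))\bigr)+\max\{V_\pi-v,0\}.
\]
The last term does not depend on $x$. Average over $\pi$, use \eqref{eq:mean}, and maximize over $x$. Every realization of $S$ satisfies
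\[
(\alpha-v)\,\ell(S)\le\frac{\alpha^2}2+\frac\sigma2+\E_\pi\max\{V_\pi-v,0\}.
\]
Fix $\pi$ and tag the draws. Then $V_\pi$ is at most the minimum of their $k$ independent uniform quantiles. Thus
\[
\E_S\max\{V_\pi-v,0\}\le\int_v^1(1-t)^k\,dt=\frac{\alpha^{1+1/k}}{k+1}.
\]
By \eqref{eq:sigma}, $\E[\ell(S)]\le\alpha':=\alpha-\sigma/(2(\alpha-v))$, and $0<\alpha'<\alpha$.

\textbf{Step 3: confidence.}
Let $a:=(\alpha+\alpha')/2$. Markov's inequality gives $\ell(S)\le a$ with probability at least $1-\alpha'/a>0$. Apply Lemma~\ref{lem:repeat} with $b=\alpha$. Finally, for $k=6$ and $\alpha=1/2$, the left side of \eqref{eq:condition} is $\frac14+\frac67\,2^{-1/6}>1.01$. \qed

\subsection{Failure-conditioned rounding}

\paragraph{Proof of Lemma~\ref{lem:round}}
The output has size at most $224\sum_jn_j+32K\le480K$. Let $\tau_j:=1/(32n_j)$. Given the earlier stages, let $W_j(\pi)$ be the probability that a task with ranking $\pi$ passes tests $0,\dots,j-1$. Write $\rho_j:=\E_\pi W_j(\pi)$. The tests use independent reference draws, so $W_j$ is the product of their passing probabilities, with $W_0=1$.

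\textbf{Step 1: few tasks reach later stages.}
Fix $j<J$, the earlier stages, $\bar p_j$ and $\pi$. The $224n_j$ draws forming $S_j$ and the $32n_j$ reference draws are independent and identically distributed. After tagging, test $j$ can be passed only if the best of all these draws is a reference draw. This has probability $1/8$. By induction,
\begin{equation}\label{eq:rho}
\E[\rho_j]\le8^{-j}\qquad(0\le j\le J).
\end{equation}

\textbf{Step 2: one run against one rival.}
Condition on the stages before $j$, and drop the index $j$ from $n,b,M,W,\rho$. The assumption on $m$ gives $m\ge4\cdot128^jK=4b^2n$. Fix $x$, let $p$ be the lottery recorded by one run, and define
\[
H_x:=\E_\pi\Bigl[W(\pi)\,\Pr_p\bigl[p(P_\pi(x))\le\tfrac1{8n}\bigr]\Bigr].
\]
Call a task of the run \emph{exposed} if it passes the tests and the lottery held just before it gives $P_\pi(x)$ mass at most $1/(8n)$. Each task is independent of the lottery held just before it. Hence the expected number of exposed tasks is $MH_x$.

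By Lemma~\ref{lem:reinforce}(ii), throughout the $b$ heats on an exposed task, the mass of $P_\pi(x)$ is at most
\[
\Bigl(\frac1{\sqrt{8n}}+\frac b{\sqrt{2m}}\Bigr)^2\le\frac1{2n}.
\]
Index all heats of the run by $t$. Each heat uses fresh entrants, so \eqref{eq:heat} holds conditionally on the past and the current ranking, even on a reused task. For a heat on an exposed task, the conditional expectation of $\ind\{w_t=x\}/p_t(x)$ is therefore at least $(n+1)(1-\frac1{2n})^n\ge n/2$. It follows that
\[
\E\sum_t\frac{\ind\{w_t=x\}}{p_t(x)}\ge\frac n2\,bMH_x.
\]
By Lemma~\ref{lem:reinforce}(i), a run with $T$ heats has sum at most $4T+24m$. Also $\E[T]=bM\rho$. Since $nbM\ge4^jmK$, we obtain
\begin{equation}\label{eq:onerun}
H_x\le\frac{8\rho}n+\frac{48m}{nbM}\le\frac{8\cdot2^j\rho+48\cdot4^{-j}}K.
\end{equation}

\textbf{Step 3: all runs against all rivals.}
Keep the same conditioning. Call a set $P$ \emph{likely} if $\Pr_p[p(P)>1/(8n)]\ge1/2$. This depends on the law of one run, and not on the outcomes of the $r$ runs. The set $C$ is likely, so every ranking $\pi$ has a shortest likely prefix $P^\circ_\pi$. If $P_\pi(x)$ is likely, it contains $P^\circ_\pi$. Thus
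\begin{equation}\label{eq:nested}
\ind\{\bar p_j(P_\pi(x))\le\tau_j\}\le\ind\{P_\pi(x)\text{ is not likely}\}+\ind\{\bar p_j(P^\circ_\pi)\le\tau_j\}.
\end{equation}
After multiplication by $W(\pi)$ and averaging over $\pi$, the first term on the right is at most $2H_x$. The second term does not depend on $x$. It vanishes if at least $r/4$ recorded lotteries give $P^\circ_\pi$ mass above $1/(8n)$. By Hoeffding's inequality, its expectation is at most $e^{-r/8}\le1/K$ for each $\pi$. Define
\[
B_j:=\max_{x\in C}\E_\pi\bigl[W_j(\pi)\,\ind\{\bar p_j(P_\pi(x))\le\tau_j\}\bigr].
\]
By \eqref{eq:onerun} and \eqref{eq:nested}, its conditional expectation is at most $(17\cdot2^j\rho_j+96\cdot4^{-j})/K$. Removing the conditioning and applying \eqref{eq:rho} gives
\begin{equation}\label{eq:allruns}
\E[B_j]\le113\cdot4^{-j}/K.
\end{equation}

\textbf{Step 4: the loss of the union.}
Call $\pi$ \emph{missed} if $S_J$ is disjoint from the shortest prefix of $\pi$ with $\bar p_J$-mass above $\tau_J$. Each fixed $\pi$ is missed with probability at most $\exp(-32K\tau_J)=\exp(-2^J)\le1/K$.

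Suppose that $x$ beats the output $S$ on $\pi$. If $\bar p_j(P_\pi(x))>\tau_j$ for every $j\le J$, then $\pi$ is missed. Otherwise, let $j$ be the first index with $\bar p_j(P_\pi(x))\le\tau_j$. For each $i<j$, the reference draws of test $i$ meet $P_\pi(x)$ with probability at least $1-(1-\tau_i)^{1/\tau_i}>1/2$. A draw in this prefix beats $S_i$. Hence $W_j(\pi)\ge2^{-j}$. We have shown that, for all $x$ and $\pi$,
\[
\ind\{S\cap P_\pi(x)=\varnothing\}\le\ind\{\pi\text{ is missed}\}+\sum_{j=0}^J2^jW_j(\pi)\,\ind\{\bar p_j(P_\pi(x))\le\tau_j\}.
\]
Average over $\pi$, maximize over $x$, and then take the expectation over the algorithm. By \eqref{eq:allruns},
\[
\E[\ell(S)]\le\frac1K+\sum_{j=0}^J2^j\,\E[B_j]\le\frac{227}K.
\]

\textbf{Step 5: query cost.}
Applying all tests to one task costs at most $\sum_i256n_i\le512K$ comparisons. A heat in stage $j$ costs at most $n_j$. By \eqref{eq:rho} and $M_j\le2m/2^j$, the expected cost of one run in stage $j$ is at most
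\[
512KM_j+8^{-j}M_jb_jn_j=O(2^{-j}mK).
\]
Summing over stages and runs gives $O(rmK)=O(mK\log K)$. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}}
Choose a power of two $K$ with $1024/\eps\le K<2048/\eps$. Since $2^J\le2\log K$, the number $m_0:=4\cdot128^JK$ is at most $512K\log^7K$. If $m<m_0$, add dummy experts until there are $m_0$, and rank them below all real experts in a fixed order. Comparisons involving dummies require no query.

Run Algorithm~\ref{alg:round} and delete the dummies from its output. This does not change the loss against any real rival. If the result is empty, add an arbitrary expert. By Lemma~\ref{lem:round}, the committee has size at most $480K<10^6/\eps$ and expected loss at most $\eps/4$. Its loss is therefore at most $\eps/2$ with probability at least $1/2$. The expected cost is $O((m+m_0)K\log K)$.

Apply Lemma~\ref{lem:repeat} with $a=\eps/2$ and $b=\eps$, for which $\kappa=\Theta(\eps)$. The total expected cost is
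\[
O\Bigl((m+m_0)K\log K+\frac m\eps\log\frac K\delta\Bigr),
\]
which is the claimed bound. \qed

\subsection{The lower bound and its consequences}

\paragraph{Proof of Theorem~\ref{thm:lower}}
Let $\mu:=3\eps/2\le3/4$ and $h:=\lfloor1/(8\mu)\rfloor$. For each $H\subseteq C\setminus\{1\}$ of size $h$ or $h+1$, define an instance as follows. Start from the ranking $1\succ2\succ\dots\succ m$, and \emph{promote} at most one expert to the top. Each member of $H$ is promoted with probability $\mu$, and with the remaining probability nobody is promoted. This is valid because $(h+1)\mu\le7/8$. At most $h+2\le1/\eps$ experts are ever ranked first.

Since $\mu>\eps$, every $(1-\eps)$-winning committee contains $H$. Thus the output $S$ contains $H$ with probability at least $1-\delta$. Suppose that the expected number of queries is at most $Q<\infty$ on all these instances.

\textbf{Step 1: adding one specialist.}
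A comparison of experts $y<x$ reveals exactly whether $x$ is promoted on that task. Call it a \emph{probe} of $x$, and let $N_x$ be the total number of such probes. Fix $H$ of size $h$, an expert $x\notin H\cup\{1\}$, and the algorithm's random choices. Consider a complete transcript that has positive probability under $H$. Its probability is a product with one factor per task.

If a probe found the promoted expert on a task, the factor is $\mu$ under both $H$ and $H\cup\{x\}$. Otherwise, let $R$ be the set of experts probed on that task. The factor under $H$ is $1-\mu|R\cap H|\ge7/8$. Under $H\cup\{x\}$, it is smaller by $\mu$ if $x\in R$, and unchanged otherwise. We have $1-8\mu/7\ge e^{-3\mu}$ for $0\le\mu\le3/4$. The likelihood ratio of the transcript is therefore at least $e^{-3\mu N_x}$, and
\begin{equation}\label{eq:change}
\Pr_{H\cup\{x\}}[H\subseteq S,\ x\notin S]\ge\E_H\bigl[\ind\{H\subseteq S,\ x\notin S\}\,e^{-3\mu N_x}\bigr].
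\end{equation}

\textbf{Step 2: summing over the missing specialist.}
For an instance $H'$ of size $h+1$, the events $H'\setminus S=\{x\}$, for $x\in H'$, are disjoint failure events. Their probabilities sum to at most $\delta$. Summing over $H'$ and applying \eqref{eq:change} gives
\begin{equation}\label{eq:count}
\delta\binom{m-1}{h+1}\ge\sum_{|H|=h}\E_H\Bigl[\ind\{H\subseteq S\}\sum_{x\notin S\cup\{1\}}e^{-3\mu N_x}\Bigr].
\end{equation}
Under each $H$, with probability at least $1-\delta-1/4\ge7/10$, the output contains $H$ and at most $4Q$ queries are made. The inner sum has at least $m/2-1\ge m/4$ terms. On this event, Jensen's inequality bounds it below by $(m/4)e^{-48\mu Q/m}$. Since $\binom{m-1}{h+1}/\binom{m-1}h\le m/(h+1)$, inequality \eqref{eq:count} yields
\[
\delta\ge\frac{h+1}6\,e^{-72\eps Q/m},\qquad\text{so}\qquad
Q\ge\frac m{72\eps}\log\frac{h+1}{6\delta}.
\]
Finally, $(h+1)/(6\delta)\ge\max\{10/3,\,1/(72\eps\delta)\}$. Its logarithm is therefore $\Omega(\log\frac1{\eps\delta})$. \qed

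\paragraph{Proof of Corollary~\ref{cor:benchmark}}
For the upper bound in~(i), pad the output of Theorem~\ref{thm:upper} to size $k$ and use $\theta_k^*\le1$. For the lower bound, consider a distribution under which at most $1/\eps$ experts are ever ranked first. Since $k\ge1/\eps$, it has $\theta_k^*=1$. An $\eps$-optimal committee is then $(1-\eps)$-winning, and Theorem~\ref{thm:lower} applies.

For~(ii), apply Theorem~\ref{thm:six} with ten seats and $\alpha=1/e$. Condition~\eqref{eq:condition} holds because $\frac1{2e}+\frac{10}{11}e^{-1/10}>1.006$. After padding to size $k$, the committee satisfies $\theta(S)>1-1/e\ge(1-1/e)\theta_k^*$. \qed

\end{document}
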